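# A Staircase Law for Noisy Subspace Clustering via Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering by matching pursuit (SSC-MP) and by orthogonal matching pursuit (SSC-OMP) makes no false connections on noisy data for a number of iterations proportional, up to a logarithm, to the subspace dimension $d$. Tschannen and Bölcskei, who proved this, also observed that SSC-MP tolerates many more iterations than SSC-OMP. We determine how many. For densely sampled subspaces of fixed dimension in $\mathbb R^m$ and signal-to-noise ratio $S$, the first false connection of SSC-MP occurs after
$$(1+o(1))\,\frac{2}{k!}\Big(\frac S2\log\frac{m}{S^{2k-1}}\Big)^{k}$$
iterations, where $k\ge1$ is the integer nearest to $\log m/(2\log S)$. Up to logarithms, this is $\sqrt m$ rounded to an integer power of $S$. Its exponent jumps upward infinitely often as the noise increases. For high-dimensional, possibly intersecting subspaces, we locate the first jump up to a constant factor. Raising the noise variance by that factor raises the number of error-free iterations from about $d$ to about $m$, while for SSC-OMP it remains at most about $d$.

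## I. Introduction

Many high-dimensional data sets lie close to a union of low-dimensional subspaces, and subspace clustering asks which points belong to the same subspace. Sparse subspace clustering (SSC) writes each point as a sparse combination of the others, joins it to the points used, and applies spectral clustering to the resulting graph. The combination can be computed by the Lasso [2], [3], by orthogonal matching pursuit (OMP) [4], or by matching pursuit (MP) [1]. The usual criterion of success is that the graph has no false connections (NFC), that is, no edges between different clusters.

For noiseless data, OMP stops by itself after at most $d$ correct selections, and guarantees were given in [4]–[6]. With noise, the user must decide when to stop. Tschannen and Bölcskei [1] proved NFC for both pursuits as long as they select at most on the order of $d/\log\rho$ points, where $\rho d$ is the cluster size. In their experiments SSC-OMP deteriorates quickly when the iteration budget is raised further, and SSC-MP does not. Their theorems do not show this difference.

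Later work gave coherence conditions to be checked in each iteration, with geometric arguments in favor of MP [7], and guarantees for a variant of OMP covering about $d$ selections [8]. These are all sufficient conditions. We know of no published result that locates the first false connection of SSC-MP, or that separates the two algorithms in the model of [1]. Lower bounds for MP such as [9] concern the approximation error for worst-case dictionaries.

*Contributions.* We ask how far the iteration budget of SSC-MP can be extended.

- For fixed $d$ and dense sampling, we find the largest admissible budget, including its leading constant (Theorem 1). It is quantized in integer powers of the signal-to-noise ratio.
- In the high-dimensional setting of [1], we show that the budget guaranteed there is optimal up to a logarithm below a critical noise variance of about $d/m$. Just above that variance it can be multiplied by about $m/d$, and by no more (Theorem 2).
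- We prove that SSC-OMP fails earlier, by a factor that can be nearly as large as the signal-to-noise ratio (Theorem 3).

Several ingredients are known. The reduced pursuits and their rotational invariance come from [1], [6]. That noise in the regressors acts as a ridge penalty is classical [10]. The splitting rule behind Theorem 1 is due to Kakutani [11], and it also generates Tunstall codes [12]. The new point is that MP carries out this rule.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_\Gamma$ for the columns of $A$ indexed by $\Gamma$. Logarithms are natural. The letters $c,C$ denote positive constants whose values may change between occurrences. Applied to a vector, $O(\cdot)$ bounds its norm.

## II. Matching pursuits and their first false connection

### A. The algorithms

To represent a data point $y$, both pursuits start with coefficients $b=0$ and residual $q=y$. Each iteration selects the point $y_j\ne y$ that maximizes $|\langle y_j,q\rangle|$. MP then adds $\langle y_j,q\rangle/\|y_j\|^2$ to $b_j$, whereas OMP refits all selected coefficients by least squares. The new residual is $q=y-\sum_jb_jy_j$. In the graph, $y$ is joined to every $y_j$ with $b_j\ne0$. In [1], OMP stops after $s_{\max}$ iterations, and MP stops after $s_{\max}$ iterations or when $b$ has $p_{\max}$ nonzero entries.

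**Definition 1.** Let $s_{\rm MP}(y)$ be the number of iterations MP completes for $y$ before it first selects a point of another cluster. Let $p_{\rm MP}(y)$ be the number of distinct points selected in these iterations. Define $s_{\rm OMP}(y)$ likewise. The minima over all data points are denoted by $s_{\rm MP}$, $p_{\rm MP}$ and $s_{\rm OMP}$.

For a fixed sequence of selections, the coefficient of a selected point is a nonzero rational function of the data. For data with a density it is therefore almost surely nonzero. Hence SSC-MP stopped by $s_{\max}$ alone has NFC exactly when $s_{\max}\le s_{\rm MP}$. The other two quantities have the corresponding meaning.

### B. Why matching pursuit stalls

This subsection is heuristic and is not used in the proofs. In high ambient dimension, noise vectors of energy $\sigma^2$ are nearly orthogonal. They therefore add a penalty $\sigma^2\|b\|^2$ to the squared residual.

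Suppose the subspace is a line. After adjusting signs, the correlation of its $j$th point with the residual is about $r-\sigma^2b_j$, where $r=1-\sum_jb_j$. When $r\approx0$, MP selects the largest coefficient $H$ and reduces it by $\sigma^2H$. Then $r\approx\sigma^2H$, so MP selects an unused point and gives it the amount just removed. Two iterations thus split the largest coefficient in the ratio $(1-\sigma^2):\sigma^2$. This is Kakutani's rule for subdividing an interval.

With $S=\sigma^{-2}$, the pieces come in generations. Generation $g$ has about $S^g$ pieces of size about $S^{-g}$, and wearing it down takes about $S^{g+1}$ splits. Points of other clusters have correlation about $\sigma/\sqrt m$, so they win once $H<1/(\sigma\sqrt m)$. The time this takes is about $S^k$, where $k$ is the number of generations above that level.

## III. Main results

We use the data model of [1], with equal dimensions and cluster sizes. There are $L\ge2$ fixed subspaces $\mathcal S_\ell\subset\mathbb R^m$ of dimension $d$, with orthonormal bases $U_\ell$. Cluster $\mathcal Y_\ell$ consists of $n+1$ points $y=x+z$, where $x$ is uniform on the unit sphere of $\mathcal S_\ell$ and $z\sim\mathcal N(0,(\sigma^2/m)I)$. All these vectors are independent. We write
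$$S=\sigma^{-2},\qquad \rho=n/d,\qquad \mathrm{aff}=\max_{\ell\ne\ell'}\|U_\ell^TU_{\ell'}\|_F/\sqrt d$$
for the signal-to-noise ratio, the sampling density and the largest affinity.

**Theorem 1 (SSC-MP in fixed dimension).** Fix $d\ge1$, $L\ge2$, $\mu<1$, an integer $k\ge1$, and $\theta\in(2k-1,2k+1)$. Let $m\to\infty$ with
$$\frac{\log m}{\log S}\to\theta,\qquad mS^{2d}\le n\le m^{O(1)},\qquad \max_{\ell\ne\ell'}\|U_\ell^TU_{\ell'}\|\le\mu .$$
Then, in probability,
$$s_{\rm MP}=(1+o(1))\,\frac{2}{k!}\Big(\frac S2\log\frac{m}{S^{2k-1}}\Big)^{k}.\tag{1}$$
The same formula holds for $s_{\rm MP}(y)$, for any data point $y$ specified in advance. Moreover, $p_{\rm MP}\ge c\min\{S^k,\sqrt m/\log m\}$ with probability tending to one.

The right side of (1) does not involve $d$, $n$, $L$ or $\mu$. The transition is abrupt. Shortly before time (1) no point has made a false selection, and shortly afterwards almost every point has.

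If $\sigma^2=m^{-\alpha}$, then $s_{\rm MP}=m^{k\alpha+o(1)}$. The first three steps are as follows, with the noise increasing down the table.

| $\alpha$ | $k$ | exponent of $s_{\rm MP}$ |
|---|---|---|
| from $1$ to $1/3$ | 1 | falls from $1$ to $1/3$ |
| from $1/3$ to $1/5$ | 2 | falls from $2/3$ to $2/5$ |
| from $1/5$ to $1/7$ | 3 | falls from $3/5$ to $3/7$ |

Within a step, more noise brings the first error forward. Between steps, more noise delays it by a factor $S^{1+o(1)}$.

The guarantees of [1] apply when $d$ is at least logarithmic in $n$. They allow constant sampling density and intersecting subspaces. Our second result concerns this setting. Put
$$D=\lceil d/\log\rho\rceil,\qquad M=m/\log n .$$

**Theorem 2 (SSC-MP in high dimension).** There are numerical constants $c,C$ with the following property. Assume $\max\{L,m\}\le n^{10}$ and
$$\rho\ge C,\qquad C\log n\le d\le \frac{cm}{\log^2n},\qquad 0<\sigma\le c,\qquad \mathrm{aff}\le\frac1{\log n}.$$
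Then, with probability at least $1-1/n$:

1. if $\sigma^2\le cD/M$, then $s_{\rm MP}\le CD\log S$;
2. if $\sigma^2\ge CD/M$, then $cDS\le s_{\rm MP}\le CM$.

For stopping by $s_{\max}$ alone, [1, Thm. 2] gives $s_{\rm MP}\ge cD$ under its clustering condition. Part 1 shows that at low noise this cannot be improved by more than a factor of order $\log S$. Part 2 improves it by a factor $S$. At $\sigma^2=CD/M$ the two bounds in part 2 match. A constant-factor increase of $\sigma$ therefore takes $s_{\rm MP}$ from $O(D\log(M/D))$ to $\Theta(M)$.

We complete the comparison with upper bounds for OMP.

**Theorem 3 (SSC-OMP).**

1. In the setting of Theorem 1, $s_{\rm OMP}\le\sigma\sqrt m\log^3m$ with probability tending to one.
2. In the setting of part 2 of Theorem 2, $s_{\rm OMP}\le C(d\log S+M/S)$ with probability at least $1-1/n$.

In fixed dimension it follows that
$$s_{\rm MP}/s_{\rm OMP}\ge S^{(2k+1-\theta)/2-o(1)}.$$
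The ratio $p_{\rm MP}/s_{\rm OMP}$ also grows at least like a positive power of $S$. MP thus keeps an advantage when both algorithms must use the same number of distinct points, as was observed numerically in [1, Sec. IV-D]. In high dimension, at $\sigma^2=CD/M$, the ratio $s_{\rm MP}/s_{\rm OMP}$ is at least $cm/(d\log^2n)$.

These results have three limits. We prove the full staircase only for fixed $d$, and whether its later steps persist in the setting of Theorem 2 remains open. The exponent of $p_{\rm MP}$ is determined only for $\theta\ge2k$. Finally, like the theorems of [1], ours concern the graph and not the final clustering error.

The three theorems are proved in Appendices A, B and C.

## Appendix A. Proof of Theorem 1

### Conventions for all proofs

Write $\epsilon=\sigma^2$. Fix $y_0\in\mathcal Y_\ell$ and let $y_1,\dots,y_n$ be the other points of its cluster, with $y_j=x_j+z_j$. Let $P$ be the orthogonal projection onto $\mathcal S_\ell$, and put $a_j=Py_j$ and $w_j=y_j-a_j$. The matrices $A$ and $W$ have columns $a_j$ and $w_j$, $1\le j\le n$.

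As in [1], we study the *reduced* pursuit, which may select only $y_1,\dots,y_n$. Its residual is $q=r+q_\perp$, where $r=a_0-Ab$ and $q_\perp=w_0-Wb$. Put
$$\xi_j=\langle y_j,q\rangle,\qquad \gamma=\max_{1\le j\le n}|\xi_j|,\qquad \gamma'=\max_{y'\notin\mathcal Y_\ell}|\langle y',q\rangle| .$$
An index $t$ refers to the state after $t$ iterations. Two facts hold for both pursuits.

**(R1)** If $\gamma_t>\gamma'_t$ for all $t<s$, the full pursuit makes at least $s$ correct selections before its first false one. If $\gamma_t<\gamma_t'$, it makes at most $t$. Indeed, the full and reduced pursuits agree until the first false selection.

**(R2)** Let $\tau$ be a time determined by the sequence $(\gamma_t)$. Then $q_\tau$ is independent of the other clusters. Given the norms of $r_\tau$ and $q_{\tau\perp}$, their directions are independent and uniform in $\mathcal S_\ell$ and $\mathcal S_\ell^\perp$. To see this, apply an orthogonal map $V$ preserving $\mathcal S_\ell$ to all of $\mathcal Y_\ell$. This preserves the law of the cluster and the sequence $(\gamma_t)$, and sends $q_t$ to $Vq_t$.

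### Basic estimates

In the rest of this appendix $m$ is large. Implied constants depend only on the fixed parameters, and not on $y_0$ or the iteration.

Let $\zeta=(\log m)/\sqrt m$. Since $\theta>1$, we have $\sigma\zeta=o(\epsilon)$. Let $\mathcal E$ be the event that both of the following hold.

- All distinct noise vectors $z,z'$ satisfy $|\|z\|^2-\epsilon|\le\epsilon\zeta$ and $|\langle z,z'\rangle|\le\epsilon\zeta$, and $\|U_\ell^Tz\|\le\sigma\zeta$ for every $\ell$.
- For every $\ell$, each unit vector of $\mathcal S_\ell$ is within distance $\epsilon^2$ of at least $2m$ noiseless points of $\mathcal Y_\ell$.

Each inequality in the first item fails with probability at most $e^{-c\log^2m}$. For the second, a cap of radius $\epsilon^2/2$ contains on average at least $cn\epsilon^{2d-2}\ge cmS^2$ points. A Chernoff bound and a union bound over an $(\epsilon^2/2)$-net apply. Hence $\mathrm P[\mathcal E]\to1$.

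We argue deterministically on $\mathcal E$ until the last subsection. As long as $\|b\|_1=O(1)$ and $t\le m$,
$$\xi_j=\langle x_j,r\rangle-\epsilon b_j+O(\epsilon\zeta+\sigma\zeta\|r\|),\tag{2}$$
$$\gamma\ge(1-\epsilon^4)\|r\|-O(\epsilon\zeta+\sigma\zeta\|r\|),\tag{3}$$
$$\gamma'\le\mu\|r\|+O(\sigma\zeta).\tag{4}$$
Equation (2) follows from $a_j=x_j+O(\sigma\zeta)$ and $\langle w_i,w_j\rangle=\epsilon1_{i=j}+O(\epsilon\zeta)$. For (3), apply (2) to an unused point within distance $\epsilon^2$ of $r/\|r\|$. For (4), use $\|Py'\|\le\mu+\sigma\zeta$ and $\langle y',w_j\rangle=O(\sigma\zeta)$.

Since $\|y_j\|^2=1+O(\epsilon)$, selecting $j$ has the effect
$$b_j\leftarrow b_j+(1+O(\epsilon))\xi_j,\qquad r\leftarrow r-\xi_jx_j+O(\epsilon|\xi_j|).\tag{5}$$

Put $\omega=1/\log m$ and define three levels:
$$h_+=\frac{\log^2m}{\sigma\sqrt m},\qquad h_-=\frac1{\sigma\sqrt m\log^2m},\qquad h_0=\omega^3h_- .$$
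Each equals $\epsilon^{(\theta-1)/2+o(1)}$. Each therefore exceeds $\zeta$ and $\epsilon^k$, and is exceeded by $\epsilon^{k-1}$, by a fixed positive power of $S$.

Let $H=\|b\|_\infty$ and $v_j=\operatorname{sgn}(b_j)x_j$. Call an index $j$ *large* if $|b_j|>h_0$ and *small* otherwise. Adding (3) to the bound on $\gamma$ given by (2) at the largest coefficient yields
$$\gamma\ge\epsilon H/3\qquad\text{whenever }H\ge h_0.\tag{6}$$

Suppose a small index $j$ is selected while $R=\|r\|$ satisfies $\sigma\zeta R=O(\epsilon h_0)$. By (2), $\xi_j=\langle x_j,r\rangle+O(\epsilon h_0)$. By (3), $|\langle x_j,r\rangle|\ge R-O(\epsilon h_0+\epsilon^4R)$. Pythagoras' theorem and (5) then give
$$\|r_{\rm new}\|=O\big(\sqrt{\epsilon h_0R}+\epsilon h_0+\epsilon R\big).\tag{7}$$

### One split

Call a state *settled* if it has the following three properties.

- **(S1)** $\|r\|\le\omega\epsilon H$.
- **(S2)** Every large $j$ has $|b_j|\ge\epsilon H/4$ and $\|v_j-x_0\|\le\sqrt\omega$.
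- **(S3)** $\|b\|_1\le2^{k+2}$ and $t\le m/2$.

**Lemma 1.** From a settled state with $H\ge h_-$, the next two iterations act as follows.

1. The first selects an index $i$ with $|b_i|\ge(1-4\omega)H$ and multiplies $b_i$ by $1-(1+O(\omega))\epsilon$.
2. The second selects a small index $j$ and adds to $b_j$ a number $\delta$ with $\delta x_j=\epsilon H(v_i+O(\omega))$. If this increases $|b_j|$, the new value is $O(\epsilon H+\zeta)$.

Afterwards (S1) holds again. We call these two iterations a *split* of $i$.

*Proof.* Throughout, $H$ denotes its value before the split. By (2) and (S1), $|\xi_j+\epsilon b_j|\le2\omega\epsilon H$ for all $j$. Together with (5), this proves the first assertion. It also shows that after the first iteration
$$r=\epsilon H(v_i+O(\omega)).\tag{8}$$

By (3), now $\gamma\ge\|r\|-O(\epsilon^5H+\epsilon\zeta)\ge\epsilon H/2$. Let $j$ be the next index selected. If $\xi_j$ and $b_j$ have the same sign, (2) gives $\gamma\le\|r\|-\epsilon|b_j|+O(\epsilon\zeta)$, and hence
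$$|b_j|=O(\epsilon^4H+\zeta).\tag{9}$$

Suppose $j$ were large. Then $|b_j|\ge\max\{h_0,\epsilon H/4\}$, which excludes (9), so the signs are opposite. But (S2) gives $\langle v_j,v_i\rangle\ge1-2\omega$. By (2) and (8),
$$\gamma=\epsilon|b_j|-\langle v_j,r\rangle+O(\epsilon\zeta)\le O(\omega\epsilon H),$$
a contradiction. So $j$ is small.

Since $h_0\le\omega^3H$, estimate (7) gives $\|r_{\rm new}\|=O(\omega^{3/2}\epsilon H)$, which restores (S1). The formula for $\delta x_j$ follows from this, (5) and (8). Finally, if $|b_j|$ increases, then either (9) held or the new value is at most $|\delta|$. ∎

### Reaching a settled state

Let $\phi=\sqrt{\sigma\zeta}+\epsilon^2$, and note that $\sqrt{\sigma\zeta}=\epsilon^{(1+\theta)/4+o(1)}$. Initially $r=x_0+O(\sigma\zeta)$. By (2) and (3), the first index $i$ selected has $|\langle x_i,x_0\rangle|\ge1-O(\phi^2)$. Call it the *root*.

After this iteration, $|b_i|=1+O(\epsilon)$ and $v_i=x_0+O(\phi)$. The component of $r=x_0-b_ix_i+O(\sigma\zeta)$ orthogonal to $x_i$ is $O(\phi)$. Its component along $x_i$ follows from $\xi_i=0$ and (2). Together they give
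$$r=\epsilon v_i+O(\phi).$$

*Case $k\ge2$.* Here $\theta>3$, so $\phi=o(\omega\epsilon)$ and (8) holds. The proof of Lemma 1 from (8) onward applies to the second iteration. We count the first two iterations as the first split of the root, and assign the root the initial size $|b_i|/(1-\epsilon)$.

*Case $k=1$.* Here $\theta<3$, so $\epsilon\le\phi=o(h_0)$. During any bounded number of further iterations, (2) and (5) show that $\|r\|=O(\phi)$ and that $b$ moves by $O(\phi)$ in $\ell_1$-norm. The root thus remains the only large index.

Put $u=\|r\|/\epsilon$. Selecting the root replaces $u$ by $O(1+u)$. It also makes $\xi_i=0$, so by (6) the root is never selected twice in a row. Selecting any other index replaces $u$ by $O(\sqrt{h_0}\,(1+u))$, by (7). Initially $u\le S$, and $h_0$ is at most a fixed negative power of $S$. After a bounded number of iterations, therefore, $u\le\omega/2$ and the state is settled.

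### Counting splits

We show by induction that the state is settled after every split, until $H<h_-$.

Give the root generation $0$. An index that becomes large in a split of $i$ is a *child* of $i$, and its generation is one more than that of $i$. By Lemma 1, $H$ does not increase in a split. A large index changes only in its own splits, and it stays large.

A child's coefficient has the sign of $\delta$ and absolute value at least $|\delta|/2\ge\epsilon H/4$. Hence $v_j=v_i+O(\omega)$. Its size at birth differs from $|\delta|$ by at most $h_0$. If either of these two numbers is at least $h_-/2$, the size at birth is therefore $(1+O(\omega))\epsilon|b_i|$.

It follows that an index of generation $g$ that is ever split has size at most $2(2\epsilon)^g$. As $\epsilon^k=o(h_-)$, only generations $g\le k-1$ are split. Thus $\|v_j-x_0\|=O(\omega)$ for every large $j$, which maintains (S2).

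Both $|\delta|$ and the birth size of a child that is later split are at most twice the amount removed from the parent. By induction on $g$, at most $2^{g+1}$ is removed from generation $g$ in total. This gives
$$\|b\|_1\le2+2\sum_{g<k}2^{g+1}<2^{k+2}.$$

Label the $\nu$th split of the root by $(\nu)$. Label the $\nu$th split of the child born in split $(\nu_0,\dots,\nu_{g-1})$ by $(\nu_0,\dots,\nu_{g-1},\nu)$. Just before split $(\nu_0,\dots,\nu_g)$, the index being split has size
$$\epsilon^g\exp\big(-(1+O(\omega))\,\epsilon\,(\nu_0+\dots+\nu_g)+O(1)\big).\tag{10}$$

For $h\in\{h_-,h_+\}$ and $g\le k-1$, put
$$\Lambda_g=S\log(\epsilon^g/h)=(1+o(1))\,\frac S2\log\frac m{S^{2g+1}}=\Theta(S\log S).$$
A split begun while $H\ge h$ has size at least $h/2$. Its label therefore has sum at most $(1+o(1))\Lambda_g$. The number of $(g+1)$-tuples of positive integers with sum at most $\Lambda$ is $\binom{\lfloor\Lambda\rfloor}{g+1}$. Summing over $g\le k-1$, there are at most $(1+o(1))\Lambda_{k-1}^k/k!$ such splits. Since $k<\theta$, this is $o(m)$. So (S3) is maintained, and the induction is complete.

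For the matching lower bound, fix $\eta>0$ and take a label $(\nu_0,\dots,\nu_{k-1})$ with sum at most $(1-\eta)\Lambda_{k-1}$. Then (10) is at least $hS^{c\eta}$ for this label and for every label on the way to it. Inductively, once one of these splits has taken place, the index for the next one exists and has size above $h$. It must therefore be split before $H$ falls below $h$. Hence every such label occurs.

Let $\tau_\pm$ be the time of the first settled state with $H<h_\pm$. Each split takes two iterations, so
$$\tau_\pm=(1+o(1))\,2\Lambda_{k-1}^k/k!,$$
which is the right side of (1).

### The first false selection

For $1\le t<\tau_+$ we have $H\ge h_+/2$, and (6) gives $\gamma\ge\sigma\zeta(\log m)/6$. This bound also holds at $t=0$. By (3) and (4), $\gamma'\le(\mu+o(1))\gamma<\gamma$. On $\mathcal E$, (R1) therefore gives $s_{\rm MP}(y_0)\ge\tau_+$ for all data points simultaneously.

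For the upper bound, put $\gamma_-=2\epsilon h_-=2\sigma/(\sqrt m\log^2m)$. Let $\tau$ be the first time with $\gamma_\tau\le\gamma_-$, capped at $m$. On $\mathcal E$, (2) and (S1) give $\tau\le\tau_-$. Also $\langle w_0,q_{\tau\perp}\rangle=(1+O(\zeta))\epsilon$, so $\|q_{\tau\perp}\|\ge\sigma/2$.

Fix one point $y'$ of another cluster. On $\mathcal E$, $\|(I-P)y'\|\ge\frac12\sqrt{1-\mu^2}$. Condition only on $y'$, $r_\tau$ and $\|q_{\tau\perp}\|$. Whenever the two norm bounds just stated hold, (R2) shows that $\langle y',q_\tau\rangle$ has conditional density $O(\sqrt m/\sigma)$. Thus
$$\mathrm P[\gamma_\tau'\le\gamma_-]\le\mathrm P[\mathcal E^c]+O(1/\log^2m).\tag{11}$$
By (R1), $s_{\rm MP}(y_0)\le\tau_-$ with probability tending to one. This proves (1), both for $y_0$ and for the minimum over all points.

It remains to bound the sparsity. At time $\tau_+$ we have $\|b\|_1\ge1/2$, since $Ab=a_0-r$ and $\|r\|=o(1)$. At most $S^{k-1+o(1)}$ indices were touched during the initial iterations or in splits of generations below $k-1$. Their coefficients are below $h_+$, so they contribute $o(1)$ to $\|b\|_1$.

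Every other index was changed only by the second iteration of a split of generation $k-1$. During these splits $H=O(\epsilon^{k-1})$, so by Lemma 1 its coefficient is $O(\epsilon^k+\zeta)$. Hence $b$ has at least $c/(\epsilon^k+\zeta)$ nonzero entries. ∎

## Appendix B. Proof of Theorem 2

All constants in this appendix are numerical, and those in the hypotheses of the theorem are chosen last. In particular, $D$, $d/D$, $M/d$ and $S$ may be assumed to exceed any constant arising in the proof.

Let $c_0$ be a small constant and $D_0=\lceil c_0D\rceil$. Let $\eta\in(0,1/2]$ be a constant fixed below, and let $c_\eta>0$ depend only on $\eta$. We use five events.

- **(E1)** $\frac12\le\|a_j\|^2\le\|y_j\|^2\le2$ for $j\ge0$, and $|\langle w_j,w_0\rangle|\le C\epsilon/\sqrt M$ for $j\ge1$.
- **(E2)** $\frac12\|u\|\le\|Au\|\le2\|u\|$ for all $D_0$-sparse $u$.
- **(E3)** The Gram matrix of any $c_\eta M$ or fewer of $w_0,\dots,w_n$ is within $\eta\epsilon$ of $\epsilon I$ in spectral norm.
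- **(E4)** For every $u\in\mathcal S_\ell$, at least $d$ indices $j\ge1$ satisfy $|\langle a_j,u\rangle|\ge c_0\|u\|/\sqrt D$.
- **(E5)** Reduced MP satisfies $\gamma_t'\le C(\|r_t\|/\sqrt d+\|q_t\|/\sqrt M)$ for all $t\le m$.

By Lemma 2 below, they hold for all choices of $y_0$ with probability at least $1-1/(2n)$. Assume that they do.

### Basic inequalities

By (E1), the iteration starting at time $t$ changes one coefficient by at most $2\gamma_t$, and
$$\|q_t\|^2-\|q_{t+1}\|^2\ge\gamma_t^2/2.\tag{12}$$

For a constant integer $K\ge1$, let $J$ consist of $KD$ of the indices given by (E4) for $u=r$. Then $\sqrt{KD}\,\gamma\ge\|A_J^Tr\|-\|W_J^Tq_\perp\|$, and $\|W_J\|\le2\sigma$ by (E3). For any residual, therefore,
$$\sqrt D\,\gamma\ge c_0\|r\|-2\sigma\|q\|/\sqrt K.\tag{13}$$

If $t\le t'\le t+D_0$, the change in $b$ is $D_0$-sparse. So (E2) and (E3) give
$$\|q_{t'\perp}-q_{t\perp}\|\le4\sigma(\|r_t\|+\|r_{t'}\|).\tag{14}$$

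### The initial phase

Let $t_1$ be the first time with $\|r\|<\|q\|/2$. For $t<t_1$, (13) gives $\sqrt D\gamma_t\ge c\|q_t\|$. By (12), $\|q_t\|\le2e^{-ct/D}$ for $t\le t_1$. Summing (14) over blocks of length $D_0$ gives $\|q_{t\perp}\|\le C\sigma$ for $t\le t_1$. Consequently
$$\|q_t\|\le C\sigma\quad(t\ge t_1),\qquad \sum_{t\ge t_1}\gamma_t^2\le C\epsilon.\tag{15}$$

By (12) and Cauchy–Schwarz, $D$ iterations starting at time $t$ move $b$ by at most $3\sqrt D\|q_t\|$ in $\ell_1$-norm. Using this before $t_1$ and (15) afterwards, we obtain
$$\|b^{(t')}-b^{(t)}\|_1\le C\sqrt D\,e^{-ct/D}+C\sigma\sqrt{t'}\qquad(t\le t').\tag{16}$$

In particular, (E1) and (E3) give $\langle w_0,q_{t\perp}\rangle\ge\epsilon/2-C\epsilon(\sqrt D+\sigma\sqrt t)/\sqrt M$. Thus
$$\|q_{t\perp}\|\ge\sigma/8\qquad(t\le cMS).\tag{17}$$
Comparing this with the exponential decay before $t_1$ gives $t_1\le CD\log S$.

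### The upper bounds

Put $\gamma_*=\sigma/(200\sqrt M)$. Apply Lemma 3 below to one point $y_0$ and to the first time with $\gamma\le\gamma_*$, capped at $cMS$. By (17) and (R1), outside an event of probability $1/(2n)$, we have $s_{\rm MP}\le t$ whenever $\gamma_t\le\gamma_*$ and $t\le cMS$.

In part 2, (15) provides such a time $t\le t_1+CM$. Since $t_1\le CDS\le M$ there, we obtain $s_{\rm MP}\le CM$.

For part 1, write $R_t=\|r_t\|$. For $t_1\le t\le t'\le t+D_0$, inequalities (12), (14) and (15) give
$$\frac12\sum_{t\le u<t'}\gamma_u^2\le R_t^2-R_{t'}^2+C\epsilon(R_t+R_{t'}).\tag{18}$$
The left side is nonnegative, so $R_{t'}\le R_t+C\epsilon$.

Suppose $\sqrt D\gamma_u\ge C'\epsilon$ throughout a block $t\le u<t+D_0$, where $C'\ge1$. Then (13) gives $R_{t+D_0}\le R_u+C\epsilon\le C\sqrt D\gamma_u$ for each such $u$. For this block, the left side of (18) is therefore at least $c(R_{t+D_0}^2+C'^2\epsilon^2)$. With the same $c$, the last term of (18) is at most $\frac c4(R_t^2+R_{t+D_0}^2)+C\epsilon^2$. Choosing $C'$ large yields
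$$R_{t+D_0}^2\le(1-c')R_t^2-\epsilon^2$$
for a constant $c'>0$.

Starting from $R_{t_1}\le1$, this cannot hold for more than $C\log S$ consecutive blocks. So $\gamma_t<C'\epsilon/\sqrt D$ at some time $t\le CD\log S$. If $\epsilon\le cD/M$, then $\gamma_t\le\gamma_*$, which proves part 1.

### The lower bound in part 2

Let $t\le c_1DS$, with $c_1$ a small constant. We must show $\gamma_t>\gamma_t'$. For $t<t_1$ this follows from $\sqrt D\gamma_t\ge c\|q_t\|$ and (E5).

Let $t\ge t_1$. Since $DS\le M/C$, (E3) applies to $w_0$, the support of $b$, and any $O(D)$ further indices. With (15), it gives $\|b\|\le C$.

Let $\Gamma$ consist of the indices selected in the first $K'D$ iterations, together with the $D_0$ indices $j\ge1$ having the largest $|\langle a_j,a_0\rangle|$. By (E1) and (E2), $|\langle a_j,a_0\rangle|\le3/\sqrt{D_0}$ outside $\Gamma$. By (16),
$$\|b_{\Gamma^c}\|_1\le C\sqrt D\,(e^{-cK'}+\sqrt{c_1}).$$
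On the other hand, $\langle a_0,Ab\rangle=\|a_0\|^2-\langle a_0,r\rangle\ge1/3$. Fix $K'$ large and $c_1$ small, so that $\langle a_0,A_\Gamma b_\Gamma\rangle\ge1/4$. Splitting $\Gamma$ into sets of size $D_0$ gives $\|A_\Gamma\|\le C$. Therefore $\|b_\Gamma\|\ge c$.

By (E3), $\|W_\Gamma^Tq_\perp+\epsilon b_\Gamma\|\le C\eta\epsilon$. Neither this $C$ nor the lower bound on $\|b_\Gamma\|$ depends on $\eta$, so we may fix $\eta$ such that $\|W_\Gamma^Tq_\perp\|\ge c\epsilon$. Since $\xi_\Gamma=A_\Gamma^Tr+W_\Gamma^Tq_\perp$ and $|\Gamma|\le CD$,
$$\sqrt D\,\gamma\ge c\epsilon-C\|r\|.$$
Also, (13) and (15) give $\sqrt D\gamma\ge c_0\|r\|-C\epsilon/\sqrt K$. For $K$ large, a positive combination of these two inequalities yields
$$\sqrt D\,\gamma\ge c(\epsilon+\|r\|).$$
By (E5), $\gamma'\le C\|r\|/\sqrt d+C\sigma/\sqrt M$. This is less than $\gamma$, because $d/D$ is large and $\epsilon\ge CD/M$. Now (R1) completes the proof. ∎

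### The two probability estimates

Facts (F1)–(F4) are stated in Appendix D.

**Lemma 2.** With probability at least $1-1/(2n)$, (E1)–(E5) hold for every $y_0$.

*Proof.* There are at most $2n^{11}$ points, so failure probability $n^{-20}$ per event and point suffices.

Event (E1) follows from Gaussian tail bounds, which also give $|\|a_j\|-1|\le1/100$. The directions $a_j/\|a_j\|$ are independent and uniform. Since $D_0\log(en/D_0)\le Cc_0d$, (F3) gives (E2). It also gives (E3), because the $w_j$ are Gaussian in dimension $m-d\ge(1-\eta/4)m$.

For (E4), take $\lambda=\log\rho$ in (F2) and apply (F4). For every $u$, the number of suitable indices is then at least $n(\rho^{-1/4}-C\rho^{-1/2})\ge d$.

For (E5), fix $t$ and a point $y'=x'+z'$ of another cluster, whose subspace has projection $P'$. By (R2), (F1) and Gaussian tails, with probability at least $1-n^{-50}$,
$$|\langle z',q\rangle|+|\langle x',q_\perp\rangle|\le C\|q\|/\sqrt M,\qquad |\langle x',r\rangle|\le C\sqrt{(\log n)/d}\;\|P'r\|.$$
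With the same probability, all coordinates of $r$ in a basis of principal vectors are at most $C\sqrt{(\log n)/d}\,\|r\|$ in absolute value. The squared cosines of the principal angles sum to at most $d\cdot\mathrm{aff}^2$, so $\|P'r\|\le C\,\mathrm{aff}\sqrt{\log n}\,\|r\|$. Use $\mathrm{aff}\le1/\log n$ and take a union bound over $t$ and $y'$. ∎

**Lemma 3.** For either pursuit and any time $\tau$ as in (R2), $\gamma_\tau'\ge\|q_{\tau\perp}\|/(16\sqrt M)$ with probability at least $1-1/(2n)$.

*Proof.* Fix another subspace, with projection $P'$, and write $q=q_\tau$. As $\mathrm{aff}\le1/2$, at least $d'=\lceil d/2\rceil$ of its principal angles with $\mathcal S_\ell$ have squared sine at least $1/2$. Hence
$$\|P'q\|^2\ge\frac12\sum_{i\le d'}(\langle f_i,q_\perp\rangle+\beta_i)^2,$$
where the $f_i$ are fixed orthonormal vectors in $\mathcal S_\ell^\perp$ and the $\beta_i$ depend only on $r$.

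Given $r$ and $\|q_\perp\|$, the vector $(\langle f_i,q_\perp\rangle)_i$ has a radially nonincreasing density. Among balls of a given radius, the centered one is therefore the most likely. By (F1), $\|P'q\|\ge\frac14\sqrt{d/m}\,\|q_\perp\|$ with probability at least $1-e^{-cd}$.

Now condition on $q$. By (F2), each point $x'+z'$ of the other cluster independently satisfies
$$\langle x',q\rangle\ge\tfrac14\sqrt{(\log n)/d}\,\|P'q\|\qquad\text{and}\qquad\langle z',q\rangle\ge0$$
with probability at least $n^{-1/4}/2$. The probability that none does is at most $e^{-n^{3/4}/2}$. ∎

## Appendix C. Proof of Theorem 3

Both parts rest on a deterministic lemma. It combines the standard recursion for greedy approximation [13] with a determinant argument familiar from linear bandits [14]. For reduced OMP, put $E_t=\|q_t\|^2-\|w_0\|^2$.

**Lemma 4.** Let $\epsilon\le1$, and let $s$ be a positive multiple of $4$ with $d\log S\le s\le n$. Assume that $\|a_j\|^2\le2$ for all $j$, and that the Gram matrix of any $s+1$ of $w_0,\dots,w_n$ has its eigenvalues in $[\epsilon/2,2\epsilon]$. If $-\chi\le E_t\le\kappa\gamma_t+\chi$ for all $t\le s$, then
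$$\min_{t<s}\gamma_t^2\le C\big(\epsilon^2\kappa^2/s^2+\epsilon\chi/s\big).$$
Moreover, $\|q_{t\perp}\|\ge\sigma/2$ for $t\le s$.

*Proof.* The last claim follows from the eigenvalue bound. Let $\Delta_t$ be the squared distance of the point selected at time $t$ from the span of its predecessors. Then $E_t-E_{t+1}=\gamma_t^2/\Delta_t$ and $\Delta_t\ge\epsilon/2$.

Let $\Gamma$ be the set of the first $s$ selected indices. The matrix $A_\Gamma^TA_\Gamma$ has rank at most $d$ and trace at most $2s$, so
$$\prod_{t<s}\Delta_t=\det(A_\Gamma^TA_\Gamma+W_\Gamma^TW_\Gamma)\le(2\epsilon)^s\Big(1+\frac s{d\epsilon}\Big)^d\le(2e^2\epsilon)^s.$$
The numbers $2\Delta_t/\epsilon$ are thus at least $1$, with product at most $32^s$. At most $s/4$ of them exceed $32^4$. Each half of the run therefore contains at least $s/4$ iterations with $E_t-E_{t+1}\ge c\gamma_t^2/\epsilon$.

Put $u_t=E_t-\chi$, which is nonincreasing. While $u_t>0$, each such iteration gives $u_{t+1}\le u_t-cu_t^2/(\epsilon\kappa^2)$. Taking reciprocals shows that $u_{s/2}\le C\epsilon\kappa^2/s$. In the second half of the run, $E_t$ can decrease by at most $u_{s/2}+2\chi$, and it decreases by at least $cs\min_{t<s}\gamma_t^2/\epsilon$. The claim follows. ∎

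*Proof of part 1.* Work on the event $\mathcal E$ of Appendix A. Let $s$ be the largest multiple of $4$ not exceeding $\sigma\sqrt m\log^3m$. Then $d\log S\le s\le m$ and $s\zeta\to0$, so Gershgorin's theorem gives the eigenvalue hypothesis.

For $j=0$ and for unselected $j$,
$$|\langle w_j,Wb\rangle|\le\psi:=2\epsilon\zeta\sqrt s\,\|b\|\le\epsilon\|b\|^2/24+O(\epsilon\zeta).$$
Expanding $\|q\|^2$ gives
$$E\ge\epsilon\|b\|^2/2-2\psi\ge10\psi-O(\epsilon\zeta).$$
For OMP, $\|q\|^2=\langle y_0,q\rangle$, so $E\le2\|r\|+\psi$. An unselected point close to $r/\|r\|$ shows that $\gamma\ge\|r\|/2-\psi-O(\epsilon\zeta)$. Thus $E\le4\gamma+5\psi+O(\epsilon\zeta)$. Combining the two bounds,
$$-O(\epsilon\zeta)\le E\le8\gamma+O(\epsilon\zeta).$$

Lemma 4 now gives $\min_{t<s}\gamma_t\le C\epsilon/s\le\gamma_-$. The argument for (11) applies to the first time with $\gamma_t\le\gamma_-$, capped at $s$. It gives $s_{\rm OMP}\le s$ with probability tending to one.

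*Proof of part 2.* Assume (E1)–(E4). Let $s$ be $C''(d\log S+\epsilon M)$ rounded up to a multiple of $4$, where $C''$ is a large constant. Since $S\le M\le n^{10}$, the hypotheses on $d$ and $\sigma$ give $s+1\le c_\eta M$. So (E3) supplies the eigenvalue hypothesis, and $\|q_{t\perp}\|\ge\sigma/2$ for $t\le\min\{s,n\}$.

By (13) with $K=1$,
$$\|q\|^2=\langle y_0,q\rangle\le2\|r\|+2\sigma\|q\|\le C\sqrt D\,\gamma+C\sigma\|q\|.$$
Hence $-2\epsilon\le E\le C\sqrt D\gamma+C\epsilon$. If $s\le n$, Lemma 4 and $s\ge D$ give $\min_{t<s}\gamma_t^2\le C\epsilon^2/s\le\gamma_*^2$. If $s>n$, then $\gamma_n=0$. In both cases, Lemma 3 at the first time with $\gamma_t\le\gamma_*$, together with (R1), gives $s_{\rm OMP}\le s$. The total failure probability is at most $1/n$. ∎

## Appendix D. Supplementary notes

In (F1) and (F2), $x$ is uniform on the unit sphere of $\mathbb R^p$ and $u$ is a fixed unit vector.

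**(F1)** For $t\ge0$, $\mathrm P[|\langle x,u\rangle|>t/\sqrt p]\le2e^{-ct^2}$ [16, Thm. 3.4.6]. The first $p'$ coordinates of $x$ have norm at least $\frac12\sqrt{p'/p}$ with probability at least $1-e^{-cp'}$ [17, Lem. 2.2].

**(F2)** For $36\le\lambda\le p$, $\mathrm P[\langle x,u\rangle\ge\frac14\sqrt{\lambda/p}]\ge e^{-\lambda/4}$. To see this, take $u=e_1$ and write $x=g/\|g\|$ with $g$ standard Gaussian. It suffices that $g_1\ge\sqrt\lambda/2$ and $\sum_{i\ge2}g_i^2\le2p$. These events are independent, with probabilities at least $2e^{-\lambda/4}$ and $1/2$.

**(F3)** [15, Thm. 5.65] Let a $p\times n$ matrix have independent columns, either all uniform on the unit sphere or all $\mathcal N(0,I/p)$. Let $\eta\in(0,1)$, $1\le s\le n$ and $p\ge C\eta^{-2}s\log(en/s)$. With probability at least $1-2e^{-c\eta^2p}$, the Gram matrix of every $s$ columns is within $\eta$ of $I$ in spectral norm.

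**(F4)** For $n$ independent, identically distributed points in $\mathbb R^d$, with probability at least $1-e^{-d}$, the empirical and true measures of every half-space differ by at most $C\sqrt{d/n}$. This is the Vapnik–Chervonenkis bound [16, Thm. 8.3.23] combined with the bounded differences inequality.

## References

[1] M. Tschannen and H. Bölcskei, "Noisy subspace clustering via matching pursuits," *IEEE Trans. Inf. Theory*, 2018. arXiv:1612.03450.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, 2014.

[4] E. L. Dyer, A. C. Sankaranarayanan, and R. G. Baraniuk, "Greedy feature selection for subspace clustering," *J. Mach. Learn. Res.*, 2013.

[5] C. You, D. P. Robinson, and R. Vidal, "Scalable sparse subspace clustering by orthogonal matching pursuit," *Proc. CVPR*, 2016.

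[6] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," *Inf. Inference*, 2017.

[7] J.-Y. Wu, W.-H. Li, L.-C. Huang, Y.-P. Lin, C.-H. Liu, and R.-H. Gau, "Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective," arXiv:2002.00401.

[8] J.-Y. Wu, L.-C. Huang, W.-H. Li, C.-H. Liu, and R.-H. Gau, "Greedier is better: Selecting multiple neighbors per iteration for sparse subspace clustering," arXiv:2204.02572.

[9] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679.

[10] C. M. Bishop, "Training with noise is equivalent to Tikhonov regularization," *Neural Comput.*, 1995.

[11] S. Kakutani, "A problem of equidistribution on the unit interval [0,1]," in *Measure Theory (Oberwolfach 1975)*, Lecture Notes in Math. 541, Springer, 1976.

[12] M. Drmota, Y. A. Reznik, and W. Szpankowski, "Tunstall code, Khodak variations, and random walks," *IEEE Trans. Inf. Theory*, 2010.

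[13] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, 1996.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Proc. NIPS*, 2011.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.

[16] R. Vershynin, *High-Dimensional Probability*, 1st ed., Cambridge Univ. Press, 2018.

[17] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.
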